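# A Short Proof of the Multiclass Local Calibration Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier is locally calibrated when its predicted probabilities agree with kernel estimates of the class frequencies around each input. Barbera et al. (2026) bound the Local Calibration Error (LCE) of such a classifier by a calibration term, a variance term and a bias term. Their proof combines two concentration arguments, two union bounds and a Lipschitz analysis of the network. In this work, we give a short, self-contained proof of a stronger bound. First, we control all label noise through a single exponential moment. Second, we centre each label at its own conditional mean, after which the result follows from the triangle inequality. The bias term disappears, the calibration term is divided by the number of classes, and the logarithm in the variance term depends only on the confidence level. Finally, the same argument yields their bound for binned metrics.

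## 1 INTRODUCTION

Decisions based on predicted probabilities are only as reliable as those probabilities. A model can be calibrated on average and still be wrong throughout a region of the input space. To detect this, Luo et al. (2022) introduced the *Local Calibration Error* (LCE), which averages prediction residuals over kernel neighbourhoods.

Barbera et al. (2026), cited below as [B], extend this metric to multiclass predictions and ask how large it can be for a locally calibrated model. Their answer is [B, Theorem 3], which we take as the main theorem: it concerns the metric that measures local calibration, and its proof is the most involved of their four. That proof compares each neighbourhood with the prediction at its centre. Hence, it must control how much the predictions vary across the neighbourhood, which produces a bias term.

*Example.* Suppose a model outputs the true conditional class probabilities. Every residual then has mean zero, and so does every kernel average of residuals, however wide the kernel. The predictions may vary greatly within a neighbourhood, yet this creates no bias.

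This suggests that predictions at different inputs never need to be compared.

**Our Contributions.** We turn this observation into a proof. More precisely, *(i)* in Section 4 we give one elementary lemma on label noise; *(ii)* in Section 5 we deduce a stronger form of [B, Theorem 3], valid for any classifier; *(iii)* in Section 6 we deduce a stronger form of [B, Theorem 2] in the same way. The whole proof of the main theorem is in Appendices B.1 and B.2, and it uses no result of [B]. For completeness, Appendix C.3 treats the two asymptotic results, [B, Theorems 1 and 4].

## 2 RELATED WORK

**Local Calibration.** Luo et al. (2022) show that the empirical LCE of the top confidence converges uniformly to its population value. The closest work to ours is [B], and we know of no other proof of its LCE bound. Its proof for binned metrics already centres the labels one at a time. We apply that centring to kernel weights and also remove the union bound. Later work uses the LCE to evaluate training methods (Horowitz and Gal, 2026) and studies the consistency of local recalibration (Wang et al., 2026).

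**Smoothed Residuals.** It is well known in goodness-of-fit testing that smoothing the model together with the responses cancels the smoothing bias when the model is correct (le Cessie and van Houwelingen, 1991; Härdle and Mammen, 1993). The LCE has exactly this form.

**Concentration.** Both ingredients of our lemma are due to Hoeffding (1963): the exponential moment bound, and the use of convexity to average dependent sums. Janson (2004) develops the latter. We claim no novelty for the lemma, and we prove it only to keep the argument self-contained.

## 3 BACKGROUND

**Definitions.** We consider $C\ge2$ classes and an i.i.d. evaluation sample $\{(\mathbf x_j,\mathbf y_j)\}_{j=1}^n$ with one-hot labels. Three probability vectors are attached to each input:

- the prediction $\hat{\mathbf p}_j=f(\mathbf x_j)$;
- the true conditional distribution $\boldsymbol\eta_j=\mathbb E[\mathbf y_j\mid\mathbf x_j]$;
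- a kernel estimate $\hat{\boldsymbol\theta}_j$ of $\boldsymbol\eta_j$, computed from an independent auxiliary sample.

As in [B], probabilities are conditional on the inputs and on these estimates. The labels are then independent, with means $\boldsymbol\eta_j$.

**Definition 1 (Local Calibration, [B]).** The classifier $f$ is *locally calibrated with error* $\varepsilon$ if $\|\hat{\mathbf p}_j-\hat{\boldsymbol\theta}_j\|_1\le\varepsilon$ for all $j$.

Let $r=\max_j\|\hat{\boldsymbol\theta}_j-\boldsymbol\eta_j\|_1$ be the error of the estimates. Local calibration gives

$$\|\hat{\mathbf p}_j-\boldsymbol\eta_j\|_1\le\varepsilon+r\qquad\text{for all }j.\tag{1}$$

In [B] the estimates are consistent and the auxiliary sample is arbitrarily large, so $r$ is treated as zero. We keep $r$ explicit, which covers both that limit and large finite auxiliary samples (Appendix A).

**Metrics.** A fixed binning of the predictions splits the indices into sets $I_1,\dots,I_{m_B}$. Given a feature map $\phi$ and a nonnegative kernel $k_\gamma$, an anchor $i\in I_b$ has weights

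$$w_{ij}=\frac{k_\gamma(\phi(\mathbf x_i),\phi(\mathbf x_j))}{\sum_{l\in I_b}k_\gamma(\phi(\mathbf x_i),\phi(\mathbf x_l))}\quad(j\in I_b),\qquad w_{ij}=0\quad(j\notin I_b).$$

These weights sum to one, so the effective sample size $n_i^{\mathrm{eff}}=1/\sum_jw_{ij}^2$ is at most $n$. The metric is

$$\mathrm{LCE}=\frac1{nC}\sum_{i=1}^n\Big\|\sum_jw_{ij}(\hat{\mathbf p}_j-\mathbf y_j)\Big\|_1 .$$

**The Target Bound.** Let $f=g\circ\phi$ be a locally calibrated network whose last layer has Lipschitz constant $L$. Then [B, Theorem 3] states that, with probability at least $1-\delta$,

$$\mathrm{LCE}\le\varepsilon+\underbrace{\frac2n\sum_{i=1}^n\sqrt{\frac{\log(2nC/\delta)}{2n_i^{\mathrm{eff}}}}}_{\text{variance term}}+\underbrace{\frac Ln\sum_{b=1}^{m_B}\mathbb E\Big[\sum_{i,j\in I_b}w_{ij}\|\phi(\mathbf x_j)-\phi(\mathbf x_i)\|_1\Big]}_{\text{bias term}}.\tag{2}$$

The cases $\delta=0$ and $\delta=1$ are vacuous, so we fix $\delta\in(0,1)$ throughout.

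## 4 BOUNDING LABEL NOISE

Calibration metrics add up the absolute values of many averages of the same labels. Since only the total matters, we bound the total directly.

**Lemma 1 (Total Label Noise).** For each $a$ in a finite set, fix a coefficient $\lambda_a\ge0$, a class $c_a$ and a vector $\mathbf v_a\in\mathbb R^n$. Let $Z_a=\sum_jv_{aj}(y_{j,c_a}-\eta_{j,c_a})$. With probability at least $1-\delta$,

$$\sum_a\lambda_a|Z_a|\le\sqrt{\frac{\log(2/\delta)}2}\;\sum_a\lambda_a\|\mathbf v_a\|_2.\tag{3}$$

The proof is in Appendix B.1. The variables $Z_a$ need not be independent, so neighbourhoods may overlap freely.

## 5 BOUNDING THE LOCAL CALIBRATION ERROR

We can now state the main result.

**Theorem 1 (LCE under Local Calibration).** Let $f$ be any classifier that is locally calibrated with error $\varepsilon$. With probability at least $1-\delta$,

$$\mathrm{LCE}\le\frac{\varepsilon+r}{C}+\frac1n\sum_{i=1}^n\sqrt{\frac{\log(2/\delta)}{2n_i^{\mathrm{eff}}}}.\tag{4}$$

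In particular, (2) holds when $r=0$, and more generally whenever $r\le1/\sqrt n$, even with its bias term deleted.

The proof is in Appendix B.2. It rests on the identity

$$\hat{\mathbf p}_j-\mathbf y_j=(\hat{\mathbf p}_j-\boldsymbol\eta_j)-(\mathbf y_j-\boldsymbol\eta_j).\tag{5}$$

The first part is small at every sample by (1), so all its averages are small. The second part is the noise of Lemma 1. Table 1 lists the steps that this saves.

| Step | Proof in [B] | Present proof |
|---|---|---|
| Decomposition | at the anchor's prediction, then at its kernel target | identity (5) |
| Label noise | Hoeffding's inequality and a union bound | one exponential moment |
| Spread of the predictions | a second concentration step and union bound | not needed |
| Network | Lipschitz bounds for the softmax and the last layer | not needed |
| Geometry | expected radius of the neighbourhoods | not needed |

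*Table 1: The two proofs of (2).*

The term $\varepsilon/C$ is attained. If every label is the first class and $f\equiv(1-\varepsilon/2,\varepsilon/2,0,\dots,0)$, then $r=0$ and $\mathrm{LCE}=\varepsilon/C$.

## 6 BOUNDING BINNED METRICS

A bin is a neighbourhood with uniform weights, so binned metrics need no new idea. For each bin $b$ and class $c$, let $\Psi(b,c)$ be a set of indices determined by the inputs, omitting empty sets. Let $\mathrm{freq}_{b,c}$ and $\mathrm{conf}_{b,c}$ be the averages of $y_{j,c}$ and $\hat p_{j,c}$ over $\Psi(b,c)$. The general binned metric of [B] is

$$\mathcal E=\sum_{b=1}^{m_B}\sum_{c=1}^C\omega_{b,c}\,\pi_c\,\varphi(\mathrm{freq}_{b,c},\mathrm{conf}_{b,c}).$$

Here the weights $\omega_{b,c},\pi_c\ge0$ are fixed given the inputs. The comparator $\varphi$ is $L_\varphi$-Lipschitz in each argument, with $\varphi(t,t)=0$.

**Theorem 2 (Binned Metrics under Local Calibration).** Let $f$ be locally calibrated with error $\varepsilon$. With probability at least $1-\delta$,

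$$\mathcal E\le L_\varphi\sum_{b,c}\omega_{b,c}\,\pi_c\left(\varepsilon+r+\sqrt{\frac{\log(2/\delta)}{2|\Psi(b,c)|}}\right).\tag{6}$$

The proof is in Appendix B.3. The bound of [B, Theorem 2] is (6) without $r$ and with $\log(2Cm_B/\delta)$ in place of $\log(2/\delta)$. Since $Cm_B\ge2$ and $|\Psi(b,c)|\le n$, it follows when $r=0$, and more generally whenever

$$r\le\frac{\sqrt{\log(4/\delta)}-\sqrt{\log(2/\delta)}}{\sqrt{2n}}.\tag{7}$$

## 7 CONCLUSIONS AND FUTURE WORK

**Conclusion.** The LCE bound of [B] follows from the triangle inequality and one exponential moment, and so does the bound for binned metrics. Neither depends on the structure of the classifier. Once (1) holds, the evaluation kernel enters the bound only through the effective sample sizes.

**Limitations and Future Work.** As in [B], these are upper bounds. A wide kernel can average away errors of opposite sign, so a small LCE does not certify local calibration. A converse would need smoothness of the errors $\hat{\mathbf p}_j-\boldsymbol\eta_j$, and we expect the geometry of the features to matter there.

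## A General Assumptions

**Conditioning.** As in [B], the classifier, the bins and the weights do not depend on the evaluation labels. They are therefore constants after conditioning.

**Kernel Consistency.** Fix the $n$ evaluation inputs. Consistency gives $\hat{\boldsymbol\theta}_j\to\boldsymbol\eta_j$ in probability for each $j$ as the auxiliary sample grows, and hence $r\to0$ in probability. The proof of [B, Theorem 2] works in this limit when it takes $\mathbf y_j-\hat{\boldsymbol\theta}_j$ to have mean exactly zero. Our conditions $r\le1/\sqrt n$ and (7) hold with probability tending to one, so they add no assumption.

Some control of $r$ is necessary. Take fair binary labels, constant features and $f\equiv(0.9,0.1)$, and condition on a finite auxiliary sample that contains only the first class. Then $\varepsilon=0.2$. As $n\to\infty$, the right side of (2) tends to $0.2$, while the LCE tends to $0.4$.

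**Comparator.** The condition $\varphi(t,t)=0$ appears in the proof of [B, Theorem 2] rather than in its statement. Without it, a positive constant comparator would be a counterexample.

## B Proofs

### B.1 Proof of Lemma 1

**Statement.** Inequality (3) holds with probability at least $1-\delta$.

*Proof.* After dropping zero terms and rescaling, we may assume that $\|\mathbf v_a\|_2=1$ for all $a$ and that $\sum_a\lambda_a=1$.

For a Bernoulli variable $Y$ with mean $q$, let $\psi(t)=\log\mathbb Ee^{t(Y-q)}$. Then $\psi(0)=\psi'(0)=0$ and $\psi''=u(1-u)\le1/4$, where $u=qe^t/(1-q+qe^t)$. Thus $\psi(t)\le t^2/8$. Since the labels are independent, $\mathbb Ee^{tZ_a}\le\prod_je^{t^2v_{aj}^2/8}=e^{t^2/8}$ for every real $t$.

Let $T=\sum_a\lambda_a|Z_a|$. By convexity of the exponential,

$$\mathbb Ee^{tT}\le\sum_a\lambda_a\,\mathbb Ee^{t|Z_a|}\le\sum_a\lambda_a\,\mathbb E\big[e^{tZ_a}+e^{-tZ_a}\big]\le2e^{t^2/8}.$$

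Take $s=\sqrt{\log(2/\delta)/2}$ and $t=4s$. Markov's inequality gives $\Pr(T>s)\le2e^{t^2/8-ts}=2e^{-2s^2}=\delta$. ∎

### B.2 Proof of Theorem 1

**Statement.** Under local calibration, (4) holds with probability at least $1-\delta$. It implies (2) when $r\le1/\sqrt n$.

*Proof.* Let $Z_{i,c}=\sum_jw_{ij}(y_{j,c}-\eta_{j,c})$. By (5), the triangle inequality and (1),

$$\mathrm{LCE}\le\frac1{nC}\sum_i\Big(\sum_jw_{ij}\|\hat{\mathbf p}_j-\boldsymbol\eta_j\|_1+\sum_c|Z_{i,c}|\Big)\le\frac{\varepsilon+r}C+\frac1{nC}\sum_{i,c}|Z_{i,c}|.$$

Apply Lemma 1 with $a=(i,c)$, $\lambda_a=1/(nC)$ and $\mathbf v_a=(w_{ij})_j$. Since $\|\mathbf v_a\|_2=(n_i^{\mathrm{eff}})^{-1/2}$, this gives (4).

To compare with (2), write its variance term as $2V$. The last term of (4) is at most $V$. Since $n_i^{\mathrm{eff}}\le n$ and $\log(2nC/\delta)>1$, we also have $V\ge1/\sqrt{2n}\ge r/C$ when $r\le1/\sqrt n$. Hence $\mathrm{LCE}\le\varepsilon+2V$, and the bias term is nonnegative. ∎

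### B.3 Proof of Theorem 2

**Statement.** Under local calibration, (6) holds with probability at least $1-\delta$.

*Proof.* Let $Z_{b,c}$ be the average of $y_{j,c}-\eta_{j,c}$ over $\Psi(b,c)$. Its coefficient vector has Euclidean norm $|\Psi(b,c)|^{-1/2}$. By (5) and (1),

$$\varphi(\mathrm{freq}_{b,c},\mathrm{conf}_{b,c})\le L_\varphi|\mathrm{freq}_{b,c}-\mathrm{conf}_{b,c}|\le L_\varphi\big(\varepsilon+r+|Z_{b,c}|\big).$$

Sum with coefficients $\lambda_{b,c}=\omega_{b,c}\pi_c$ and apply Lemma 1. ∎

## C Further Discussion

Nothing in this appendix is needed for Theorems 1 and 2.

### C.1 Class-wise and Cumulative Metrics

Lemma 1 allows the weights to depend on the class. Using (1) one coordinate at a time, the proof of Theorem 1 shows that, with probability at least $1-\delta$, the class-wise LCE is at most

$$\varepsilon+r+\frac1{nC}\sum_{i,c}\sqrt{\frac{\log(2/\delta)}{2n_{i,c}^{\mathrm{eff}}}}.$$

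Theorem 2 does not require disjoint bins. Taking $\Psi(b,c)=I_1\cup\dots\cup I_b$, $\omega_{b,c}=|\Psi(b,c)|/n$ and $\varphi(u,v)=|u-v|$ covers the cumulative metric ECCE as defined in [B].

### C.2 Other Calibration Targets

The hypothesis of [B, Theorem 3] has two other possible readings, and the proof covers both.

**Targets defined on features.** Suppose the estimates are consistent for $\mathbb E[\mathbf y\mid\phi(\mathbf x)]$. We then regard the features $\phi(\mathbf x_j)$ as the inputs and condition on them. The predictions, bins and weights are functions of the features, so the proof is unchanged.

**Smoothed targets.** The proof of [B, Theorem 3] uses the calibration target of anchor $i$ as the mean of $\sum_jw_{ij}\mathbf y_j$. One may therefore read its hypothesis as $\|\hat{\mathbf p}_i-\sum_jw_{ij}\boldsymbol\eta_j\|_1\le\varepsilon$. The Lipschitz assumption is $|\hat p_{j,c}-\hat p_{i,c}|\le L\|\phi(\mathbf x_j)-\phi(\mathbf x_i)\|_1$. Adding and subtracting $\hat{\mathbf p}_i$ then gives

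$$\Big\|\sum_jw_{ij}(\hat{\mathbf p}_j-\boldsymbol\eta_j)\Big\|_1\le\varepsilon+CL\sum_jw_{ij}\|\phi(\mathbf x_j)-\phi(\mathbf x_i)\|_1 .$$

In Appendix B.2, use this in place of $\varepsilon+r$ to bound the average of the first part of (5). The extra contribution is exactly the bias term of (2), whose integrand is constant after conditioning. Thus (2) again follows from one application of Lemma 1.

### C.3 The Asymptotic Theorems

Here $f$ is fixed, we no longer condition, and $n\to\infty$. The estimates may be computed from the evaluation sample. We take consistency in the form used to prove [B, Theorem 4], namely

$$\bar r_n=\frac1n\sum_j\|\hat{\boldsymbol\theta}_j-\boldsymbol\eta_j\|_1\to0\quad\text{in probability.}$$

**Continuous calibration error ([B, Theorem 1]).** This result is already a triangle inequality in [B], and we only note that calibration at the sample points suffices. Suppose local calibration holds with probability not tending to zero. Whenever it holds, $\frac1n\sum_j\|\hat{\mathbf p}_j-\boldsymbol\eta_j\|_1\le\varepsilon+\bar r_n$. The law of large numbers then forces $\mathbb E\|\hat{\mathbf p}_1-\boldsymbol\eta_1\|_1\le\varepsilon$. With $k=\max_c\Pr(y=c)$, we obtain

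$$\sum_c\Pr(y=c)\,\mathbb E|\hat p_{1,c}-\eta_{1,c}|\le k\varepsilon .$$

**Jensen-Shannon consistency ([B, Theorem 4]).** Let $d$ be the Jensen-Shannon distance. The claim is that $\frac1n\sum_jd(\hat{\mathbf p}_j,\hat{\boldsymbol\theta}_j)$ and $\frac1n\sum_jd(\hat{\mathbf p}_j,\boldsymbol\eta_j)$ have the same limit.

The function $d$ is continuous on a compact set, hence bounded and uniformly continuous. For each $\tau>0$ there is therefore a constant $K$ such that, for all probability vectors,

$$|d(\mathbf p,\mathbf q)-d(\mathbf p,\mathbf q')|\le\tau+K\|\mathbf q-\mathbf q'\|_1 .$$

The two averages differ by at most $\tau+K\bar r_n$. Since $\tau$ is arbitrary, the law of large numbers shows that both converge in probability to $\mathbb E\,d(\hat{\mathbf p}_1,\boldsymbol\eta_1)$. This argument needs neither the metric property of $d$ nor its comparison with total variation.
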